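\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newenvironment{pf}{\noindent{\bf Proof} }{\hfill$\Box$\medskip}

\title{On lower bounds for the cycle maximum of Jackson networks of queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the cycle maximum of the total number of customers in an open Jackson network with that of the birth-death process supplied by Norton's theorem. The two distributions differ in general. For networks with nondecreasing service rates we show that the tail of the first is at least $\min_j q_j$ times the tail of the second, where $q_j$ is the probability that a customer visits station $j$. This holds at every level and all loads, and the constant is best possible for every routing matrix. The bound follows from a Rayleigh monotonicity law that holds for these networks without reversibility. The law also identifies the routing with the stochastically smallest cycle maximum for given loads and given distinct $q_j$.

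The assumption on the service rates cannot be dropped. For two or more equally loaded single-server stations we construct arbitrarily small load-dependent perturbations of the rates that leave Norton's process exactly unchanged. At loads just below one they change the exponential decay rate of the cycle maximum, and at loads just above one they make the network recurrent.
\end{abstract}

\section{Introduction}
The probability that a network of queues holds more than $N$ customers at some time in a busy cycle governs the overflow of a shared buffer. For a birth-death process the tail of this cycle maximum $\Y$ is explicit. \citet{Boucherie} derives from it the stochastic compactness and almost sure growth of the sample maxima $\Y^{(k)}$ over $k$ cycles, and carries these results over to networks through Norton's theorem \citep{BvD}. In that step $\PP(\Y>N)$ is identified with
\begin{equation}
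T(N)=\left[\sum_{n=0}^N \frac1{W(n)}\right]^{-1}, \label{eq:T}
\end{equation}
where $W(n)$ is the normalising constant of a closed network with $n$ customers. Norton's theorem matches equilibrium probabilities and flows, but the total number of customers is in general not a Markov chain, and the identification is not exact. For two single-server queues in series with loads $\rho_1,\rho_2$,
\[
\PP(\Y>1)=1-\frac{1}{(1+\rho_1)(1+\rho_2)},\qquad T(1)=1-\frac1{1+\rho_1+\rho_2}.
\]
This paper determines how far the tail can fall below \eqref{eq:T}.

For Jackson networks with nondecreasing service rates, which include all networks of multi-server and infinite-server queues, we prove that
\begin{equation}
\PP(\Y>N)\ \ge\ \min_j q_j\; T(N),\qquad N\ge 0, \label{eq:intro}
\end{equation}
with $q_j$ the probability that a customer visits station $j$. For no routing matrix can the constant be increased. The closest earlier bounds concern stable networks of single-server queues. \citet{GK} obtain the tail up to polynomial factors, and \citet{Blanchet} obtains its order as $N\to\infty$ with unspecified constants that depend on the network, see also \citet[Proposition 1]{BLS}. The constant in \eqref{eq:intro} is independent of the loads and the numbers of servers, and stability is not required.

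For reversible chains, such bounds come from Thomson's principle and Rayleigh's monotonicity law \citep{DS}. For non-reversible chains the direct form of Rayleigh's law fails \citep{BF}. One may compare with the symmetrised chain \citep{GL}, but for $J$ queues in series this can lose a factor of order $J$. We show that for Jackson networks with nondecreasing rates $1/\PP(\Y>N)$ is the value of a bilinear form on \emph{nonnegative} flows. A monotonicity law follows: at fixed loads, $\Y$ is stochastically decreasing in each entry of an explicit matrix of routing probabilities. We also obtain Thomson's principle up to a factor four, whatever the number of stations.

These bounds restore, for nondecreasing rates, the conclusions of \citet{Boucherie} on stochastic compactness and almost sure convergence. They also show that such a network is recurrent exactly when Norton's process is. Recurrence of Jackson networks with balanced stations is studied by \citet{Popov}, who lifts cycles of the routing chain to the state space in a way related to the decomposition used below. We then show by an example that \eqref{eq:intro}, the almost sure growth rate and the recurrence criterion can all fail for rates that are arbitrarily close to constant but not monotone.

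Section \ref{sec:2} proves the monotonicity law and the lower bound. Section \ref{sec:3} shows that the constant is optimal and treats the sample maxima. Section \ref{sec:4} contains applications and the counterexample.

\section{The maximum over one cycle}\label{sec:2}
\subsection{Jackson network}
Customers arrive in a Poisson process of rate $\mu_0$ and are routed among stations $1,\dots,J$ by an irreducible stochastic matrix $P=(p_{ij},\ i,j=0,\dots,J)$, where $0$ is the outside. With $n\ge1$ customers present, station $j$ completes services at rate $\mu_j(n)>0$, and $\mu_j(0)=0$. States are vectors $\m=(m_1,\dots,m_J)$. We write $|\cdot|$ for the sum of the coordinates of a vector, $\e_j$ for the unit vectors, and $\e_0=\zero$.

A cycle starts with an arrival at the empty network and ends when the network is empty again. Let $\Y\le\infty$ be the supremum of the total number of customers during the cycle. It is convenient to allow $p_{00}>0$. A first customer who bypasses the network gives a cycle with $\Y=0$.

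Let $(\lambda_0,\dots,\lambda_J)$ be the invariant vector of $P$ with $\lambda_0=1$. Define the loads and weights
\[
\rho_j(n)=\frac{\mu_0\lambda_j}{\mu_j(n)},\qquad w_j(n)=\prod_{k=1}^n\rho_j(k),\qquad
w(\m)=\prod_{j=1}^J w_j(m_j),\qquad W(n)=\sum_{|\m|=n}w(\m).
\]
The measure $w$ is invariant for the network \citep{Jackson}. In the notation of \citet[Section 4.3]{Boucherie}, $W(n)=\Psi(n)\mu_0^n$. Norton's process has birth rate $\mu_0$ and death rate $\mu_0W(n-1)/W(n)$ in state $n$, and the tail of its cycle maximum is \eqref{eq:T}. Any loads may be combined with any routing matrix, and together they determine the network up to the unit of time. Observe that $w$ and $T$ depend on the loads only.

\begin{Definition}
The network is monotone if every $\mu_j(n)$ is nondecreasing in $n$, or equivalently if every sequence $w_j$ is log-concave.
\end{Definition}

Convolution preserves log-concavity of positive sequences \citep{Hoggar}, so $W$ is log-concave for a monotone network.

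Let $q_{ij}$ be the probability that a customer now at station $i$ visits station $j$ before leaving, with $q_{ii}=1$. Then $q_j=\sum_{i\ge1}p_{0i}q_{ij}$. The routing will enter our results through the \emph{resistance matrix}
\[
R_{ij}=q_{ij}/q_j,\qquad i,j=1,\dots,J .
\]

\begin{Lemma}\label{Lem:R}
$R$ is the inverse of the $J\times J$ matrix $A_{ij}=\lambda_i(1_{\{i=j\}}-p_{ij})$. It satisfies $v^{\top}Rv\ge0$ for all real vectors $v$, and
\begin{equation}
0\le R_{ij}\le\min\{1/q_i,1/q_j\},\qquad R_{jj}=1/q_j. \label{eq:R}
\end{equation}
The reversed routing $p^*_{ij}=\lambda_jp_{ji}/\lambda_i$ has resistance matrix $R^{\top}$.
\end{Lemma}
\begin{pf}
Let $G_{ij}$ be the mean number of visits to $j$ of a customer starting at $i$. Then $(A^{-1})_{ij}=G_{ij}/\lambda_j$, while $G_{ij}=q_{ij}G_{jj}$ and $\lambda_j=q_jG_{jj}$. With $x=Rv$ and $x_0=0$, invariance of $\lambda$ gives
\[
v^{\top}Rv=x^{\top}Ax=\tfrac12\sum_{i,j=0}^J\lambda_ip_{ij}(x_i-x_j)^2\ge0 .
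\]
The bounds \eqref{eq:R} follow from $q_{ij}\le1$ and $q_iq_{ij}\le q_j$. Reversal preserves $\lambda$ and transposes $A$.
\end{pf}

\subsection{A duality relation for flows}
Fix $N\ge0$. For a function $f$ on the state space and $j=1,\dots,J$, let
\[
\nabla_jf(\m)=f(\m+\e_j)-f(\m),\qquad D_jf(\m)=f(\m+\e_j)-\sum_{k=0}^Jp_{jk}f(\m+\e_k).
\]
Then $\lambda_jD_jf=(A\nabla f)_j$, and the generator of the network is
\begin{equation}
\LL f(\m)=\mu_0\sum_{i=1}^Jp_{0i}\nabla_if(\m)-\sum_{i:\,m_i>0}\mu_i(m_i)D_if(\m-\e_i). \label{eq:gen}
\end{equation}
Call $f$ \emph{admissible} if $f(\zero)=0$ and $f(\m)=1$ for $|\m|>N$. Let $h(\m)$ be the probability, starting from $\m$, that the number of customers exceeds $N$ before it is zero. This function is admissible, $\LL h(\m)=0$ for $1\le|\m|\le N$, and
\[
\PP(\Y>N)=\sum_{j=1}^Jp_{0j}h(\e_j)>0 .
\]

The next lemma says that completing a service at once makes overflow less likely, on average over the routing decision. Monotonicity of this kind is familiar for Jackson networks \citep{SY}, and the induction in the proof is the Markov reward technique, see \citet{vanDijk}.

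\begin{Lemma}\label{Lem:pos}
In a monotone network, $D_jh(\m)\ge0$ for all $j$ and $\m$.
\end{Lemma}
\begin{pf}
Let $\Delta_i(\m)=\mu_i(m_i+1)-\mu_i(m_i)\ge0$. In state $\m+\e_k$ station $i$ serves at rate $\mu_i(m_i)+1_{\{k=i\}}\Delta_i(\m)$. Insert this in \eqref{eq:gen}. The operators $\nabla_i$ and $D_j$ are linear combinations of shifts, so they all commute, and we find
\begin{equation}
D_j\LL f=\LL D_jf-\Delta_jD_jf+\sum_{i=1}^Jp_{ji}\Delta_iD_if. \label{eq:comm}
\end{equation}
Take $\tau=[\mu_0+\sum_i\mu_i(N+1)]^{-1}$. By \eqref{eq:comm}, for $|\m|\le N$ the number $D_j(f+\tau\LL f)(\m)$ is a combination of values of $D_1f,\dots,D_Jf$ with nonnegative coefficients.

Let $f_0$ be the indicator of $\{|\m|>N\}$. Let $f_{t+1}$ be the admissible function that equals $f_t+\tau\LL f_t$ on $1\le|\m|\le N$. Then $f_t$ is the probability that the uniformised chain exceeds $N$ within $t$ steps and before emptying. Hence $0\le f_t\le1$ and $f_t\to h$.

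We show by induction that $D_jf_t\ge0$ for all $j$. For $|\m|\ge N$ we always have $D_jf_t(\m)=p_{j0}(1-f_t(\m))\ge0$. For $|\m|<N$ we have $D_jf_0(\m)=0$ and
\[
D_jf_{t+1}(\m)\ge D_j(f_t+\tau\LL f_t)(\m)\ge0 .
\]
The first inequality is an equality unless $\m=\zero$. In that case the nonnegative value $(f_t+\tau\LL f_t)(\zero)$, which enters with coefficient $-p_{j0}$, has been replaced by $0$. The second inequality is the induction hypothesis combined with \eqref{eq:comm}.
\end{pf}

A \emph{unit flow} is a family of nonnegative vectors $\theta(\m)=(\theta_1(\m),\dots,\theta_J(\m))$, $|\m|\le N$, with
\[
|\theta(\zero)|=1,\qquad |\theta(\m)|=\sum_{j:\,m_j>0}\theta_j(\m-\e_j),\quad 1\le|\m|\le N .
\]
A random path that starts at $\zero$ and adds one customer at each step defines a unit flow, with $\theta_j(\m)$ the probability that it steps from $\m$ to $\m+\e_j$. Every unit flow has $\sum_{|\m|=n}|\theta(\m)|=1$ for $n\le N$, and summation by parts gives
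\begin{equation}
\sum_{|\m|\le N}\theta(\m)^{\top}\nabla f(\m)=1\quad\mbox{for admissible }f. \label{eq:parts}
\end{equation}
Define the bilinear form, in general not symmetric,
\[
\B(\theta,\theta')=\sum_{|\m|\le N}\frac{\theta(\m)^{\top}R\,\theta'(\m)}{w(\m)} .
\]
For $J=1$ and $p_{00}=0$ there is a single unit flow, and the following result is the birth-death formula \eqref{eq:T}.

\begin{Theorem}\label{Thm:dual}
For a monotone network there are unit flows $I$ and $I^*$ such that for every unit flow $\theta$
\begin{equation}
\B(\theta,I)=\B(I^*,\theta)=\frac1{\PP(\Y>N)}. \label{eq:dual}
\end{equation}
In particular, $1/\PP(\Y>N)=\min_\theta\max_{\theta'}\B(\theta,\theta')$, with $\theta$ and $\theta'$ ranging over unit flows.
\end{Theorem}
\begin{pf}
Write $C=\PP(\Y>N)$ and set $I(\m)=w(\m)A\nabla h(\m)/C$. Thus $I_j(\m)=w(\m)\lambda_jD_jh(\m)/C$, which is nonnegative by Lemma \ref{Lem:pos}. The column sums of $A$ are the $p_{0j}$, and $w(\m-\e_j)\lambda_j=w(\m)\mu_j(m_j)/\mu_0$. Therefore
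\[
|I(\m)|=\frac{w(\m)}{C}\sum_{j=1}^Jp_{0j}\nabla_jh(\m),\qquad
\sum_{j:\,m_j>0}I_j(\m-\e_j)=\frac{w(\m)}{\mu_0C}\sum_{j:\,m_j>0}\mu_j(m_j)D_jh(\m-\e_j).
\]
The first expression equals $1$ at $\m=\zero$. The two agree for $1\le|\m|\le N$ because $\LL h(\m)=0$. So $I$ is a unit flow. As $RI(\m)/w(\m)=\nabla h(\m)/C$, equation \eqref{eq:parts} gives $\B(\theta,I)=1/C$.

The network with the same loads and the reversed routing is also monotone. Let $I^*$ be its flow and $C^*$ its tail probability. Its resistance matrix is $R^{\top}$, so $\B(I^*,\theta)=1/C^*$ for every unit flow $\theta$. Evaluating $\B(I^*,I)$ in both ways shows that $C^*=C$.
\end{pf}

\subsection{Comparison of routing matrices}
The flows in Theorem \ref{Thm:dual} are nonnegative, so resistance matrices may be compared entry by entry.

\begin{Theorem}[Monotonicity law]\label{Thm:Ray}
Consider two monotone networks with the same loads, resistance matrices $R$ and $R'$, and cycle maxima $\Y$ and $\Y'$. If $R_{ij}\le R'_{ij}$ for all $i,j$, then $\PP(\Y>N)\ge\PP(\Y'>N)$ for all $N$.
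\end{Theorem}
\begin{pf}
Let primes refer to the second network. By \eqref{eq:dual},
\[
\frac1{\PP(\Y>N)}=\B(I'^*,I)\le\B'(I'^*,I)=\frac1{\PP(\Y'>N)} .
\]
\end{pf}

The upper bounds in \eqref{eq:R} can all be attained at once. Given $1\le r_1<\dots<r_J$, put $r_0=0$ and define the \emph{ladder routing} by $p_{01}=1-p_{00}=1/r_1$, $p_{J,J-1}=1$, and
\[
p_{j,j+1}=1-p_{j,j-1}=\frac{r_j-r_{j-1}}{r_{j+1}-r_{j-1}},\qquad 1\le j<J .
\]
The gambler's ruin formula gives $q_{ij}=r_i/r_j$ for $i\le j$, and clearly $q_{ij}=1$ for $i>j$. Hence the ladder has $q_j=1/r_j$ and $R_{ij}=\min\{r_i,r_j\}$. Theorem \ref{Thm:Ray} and \eqref{eq:R} now identify the extremal network.

\begin{Corollary}\label{Cor:ladder}
Let $1\le r_1<\dots<r_J$. Among the monotone networks with given loads and $q_j\ge1/r_j$ for all $j$, the network with ladder routing has the stochastically smallest cycle maximum.
\end{Corollary}

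\subsection{Lower bounds}
We first bound the tail by the energy of a single flow. Energy estimates up to a universal factor are known for hitting probabilities of non-reversible processes, in terms of the Green or Martin kernel of the process \citep{FS,BPP}. Here the kernel is explicit and involves only $w$ and $R$.

\begin{Theorem}\label{Thm:energy}
For a monotone network let $\mathcal E=\min_\theta\B(\theta,\theta)$, the minimum over unit flows. Then
\[
\frac1{4\mathcal E}\le\PP(\Y>N)\le\frac1{\mathcal E}.
\]
If $R$ is symmetric, the right-hand inequality is an equality.
\end{Theorem}
\begin{pf}
Let $s=1/\PP(\Y>N)$. By \eqref{eq:dual}, $s=\B(I,I)\ge\mathcal E$. Let $\theta$ be any unit flow. The quadratic form of $\B$ is nonnegative by Lemma \ref{Lem:R}, and $\B(I,\theta)\ge0$ since all its terms are. Thus
\[
0\le\B(2\theta-I,2\theta-I)=4\B(\theta,\theta)-2s-2\B(I,\theta)+s\le4\B(\theta,\theta)-s .
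\]
If $R$ is symmetric, then $0\le\B(\theta-I,\theta-I)=\B(\theta,\theta)-s$.
\end{pf}

The link with Norton's process is a flow that passes through the equilibrium distributions of the closed networks. Its existence is a form of the theorem of \citet{Efron}. We include the short proof.

\begin{Lemma}\label{Lem:path}
For a monotone network there is a random path $\Z(0),\Z(1),\dots$ that adds one customer at each step and has $\PP(\Z(n)=\m)=w(\m)/W(n)$ for $|\m|=n$.
\end{Lemma}
\begin{pf}
We use induction on $J$, the case $J=1$ being trivial. The convolution $V=w_2*\dots*w_J$ is log-concave. Let $K_n$ have distribution $w_1(k)V(n-k)/W(n)$, $0\le k\le n$. The likelihood ratio of $K_{n+1}$ to $K_n$ is proportional to $V(n+1-k)/V(n-k)$, which is nondecreasing in $k$. So $K_n\le_{st}K_{n+1}$. Exchanging $w_1$ and $V$ gives $K_{n+1}\le_{st}K_n+1$.

Realise all $K_n$ as quantile functions of one uniform variable, so that $K_{n+1}-K_n\in\{0,1\}$. With $\Z'$ an independent path for stations $2,\dots,J$, take $\Z(n)=(K_n,\Z'(n-K_n))$.
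\end{pf}

Let $L_j(n)=\sum_{|\m|=n}m_jw(\m)/W(n)$ be the mean queue length at station $j$ in the closed network with $n$ customers, and
\[
\kappa(n)=\sum_{j=1}^J\frac{L_j(n+1)-L_j(n)}{q_j}.
\]
The increment $L_j(n+1)-L_j(n)$ is the probability that step $n+1$ of $\Z$ is $\e_j$. Hence $\kappa(n)$ is a weighted average of the numbers $1/q_j$.

\begin{Theorem}\label{Thm:main}
For every monotone network and every $N\ge0$,
\[
\PP(\Y>N)\ \ge\ \left[\sum_{n=0}^N\frac{\kappa(n)}{W(n)}\right]^{-1}\ \ge\ \min_jq_j\;T(N).
\]
\end{Theorem}
\begin{pf}
Number the stations so that $q_1\ge\dots\ge q_J$, and take $r_1<\dots<r_J$ with $r_j\ge1/q_j$. Let primes refer to the ladder with these $r_j$ and the given loads. Let $\theta$ be the flow of the path $\Z$. Then
\[
|\theta(\m)|=\frac{w(\m)}{W(|\m|)},\qquad \sum_{|\m|=n}\theta_j(\m)=L_j(n+1)-L_j(n).
\]
The matrix $R'$ is symmetric and $R'_{ij}\le r_j$. Corollary \ref{Cor:ladder} and Theorem \ref{Thm:energy} yield
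\begin{align*}
\frac1{\PP(\Y>N)}\le\frac1{\PP(\Y'>N)}\le\B'(\theta,\theta)
&\le\sum_{|\m|\le N}\frac{|\theta(\m)|}{w(\m)}\sum_jr_j\theta_j(\m)\\
&=\sum_{n=0}^N\frac1{W(n)}\sum_jr_j\,(L_j(n+1)-L_j(n)).
\end{align*}
Let $r_j\to1/q_j$. The second inequality follows from $\kappa(n)\le\max_j1/q_j$.
\end{pf}

\section{Limit theorems}\label{sec:3}
All networks in this section are monotone. The limits $z_j=\lim_n\rho_j(n)$ then exist. Let $z=\max_jz_j$, and call $j$ a \emph{bottleneck} if $z_j=z$. The generating function of $W$ has radius of convergence $1/z$, so by log-concavity $W(n+1)/W(n)$ decreases to $z$. The number $z$ is the $\beta\mu_0$ of \citet{Boucherie}.

\subsection{Tail behaviour}
A simple upper bound suffices for our purposes.

\begin{Lemma}\label{Lem:up}
For every admissible $f$,
\begin{equation}
\PP(\Y>N)\le\sum_{|\m|\le N}w(\m)\sum_{j=1}^Jq_j(\nabla_jf(\m))^2. \label{eq:up}
\end{equation}
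In particular, $\PP(\Y>N)\le J\,T(N)$.
\end{Lemma}
\begin{pf}
Dropping the off-diagonal terms of $\B(I,I)$ gives $\sum_{\m}\sum_jI_j(\m)^2/(q_jw(\m))\le1/\PP(\Y>N)$. Now apply the Cauchy-Schwarz inequality to \eqref{eq:parts} with $\theta=I$. For the last claim take $f(\m)=T(N)\sum_{n<|\m|}1/W(n)$ for $|\m|\le N+1$.
\end{pf}

For large $N$, only the visit probabilities of the bottlenecks matter in the lower bound.

\begin{Theorem}\label{Thm:tail}
A monotone network is recurrent if and only if $\sum_n1/W(n)=\infty$. In that case
\[
\liminf_{N\to\infty}\frac{\PP(\Y>N)}{T(N)}\ge\min\{q_j:\ j\mbox{ is a bottleneck}\}.
\]
\end{Theorem}
\begin{pf}
The network is recurrent if and only if $\PP(\Y>N)\to0$. By Theorem \ref{Thm:main} and Lemma \ref{Lem:up} this is equivalent to $T(N)\to0$.

Suppose that $z_j<z$, and let $V$ be the convolution of the $w_i$, $i\ne j$. Then $V(n+1)/V(n)$ decreases to $z$, so for $k<n$
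\[
\frac{\PP(Z_j(n)=k+1)}{\PP(Z_j(n)=k)}=\rho_j(k+1)\frac{V(n-k-1)}{V(n-k)}\le\frac{\rho_j(k+1)}z .
\]
The right-hand side does not depend on $n$ and tends to $z_j/z<1$. Hence the nondecreasing sequence $L_j(n)$ is bounded, and its increments tend to zero. It follows that $\limsup_n\kappa(n)$ is at most the largest $1/q_j$ among the bottlenecks. As $\sum_n1/W(n)$ diverges, the claim follows from Theorem \ref{Thm:main}.
\end{pf}

The constants in Theorems \ref{Thm:main} and \ref{Thm:tail} cannot be improved for any routing.

\begin{Theorem}\label{Thm:sharp}
For every routing matrix, station $b$ and $\epsilon>0$ there is a positive recurrent network of single-server queues with this routing and unique bottleneck $b$ such that
\[
\limsup_{N\to\infty}\frac{\PP(\Y>N)}{T(N)}\le q_b+\epsilon .
\]
\end{Theorem}
\begin{pf}
Give station $b$ the constant load $\rho<1$ and all other stations the constant load $\eta<\rho$. Let $t_N=[\sum_{n=0}^N\rho^{-n}]^{-1}$. Then $T(N)\ge t_N\ge(1-\rho)\rho^N$ and $t_{N-1}/t_N\to1/\rho$.

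Apply \eqref{eq:up} with $f(\m)=t_{N-1}\sum_{n<m_b}\rho^{-n}$ for $|\m|\le N$. For $|\m|<N$ the only nonzero difference is $\nabla_bf(\m)=t_{N-1}\rho^{-m_b}$, so these states contribute at most $q_b(1-\eta)^{1-J}t_{N-1}$. The state $N\e_b$ contributes nothing, as $f(N\e_b)=1$. The other states with $|\m|=N$ have total weight at most $\rho^N[(1-\eta/\rho)^{1-J}-1]$, and $0\le\nabla_jf\le1$ there. Therefore
\[
\limsup_{N\to\infty}\frac{\PP(\Y>N)}{T(N)}\le\frac{q_b(1-\eta)^{1-J}}\rho+\frac{J[(1-\eta/\rho)^{1-J}-1]}{1-\rho}.
\]
Choose $\rho$ close to $1$, and then $\eta$ close to $0$.
\end{pf}

\subsection{Weak and almost sure convergence of sample maxima}
Let $\Y^{(k)}$ be the maximum of $k$ independent copies $\Y_1,\dots,\Y_k$ of $\Y$. The sequence is stochastically compact if, after suitable centring and scaling, each subsequence has a further subsequence with a non-degenerate weak limit \citep{dHR}. Given the bounds above, the arguments are the standard ones for discrete maxima \citep{Anderson,Boucherie}.

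\begin{Theorem}\label{Thm:max}
Consider a monotone network with $z<1$. Let $q=\min_jq_j$ and $b_k=\min\{N:kT(N)\le1\}$. Then $\Y^{(k)}/b_k\to1$ almost surely. If $z>0$, then $b_k\sim\log k/\log(1/z)$, the sample maxima are stochastically compact, and every partial limit $G$ of the distribution functions of $\Y^{(k)}-b_k$ satisfies
\begin{equation}
\exp(-Jz^i)\le G(i)\le\exp(-qz^{i+1}),\qquad i\in\mathbb Z. \label{eq:G}
\end{equation}
\end{Theorem}
\begin{pf}
We have $T(N)\sim(1-z)W(N)$, see \citet[Lemma 1]{Boucherie}, and so $T(N+1)/T(N)\to z$. Also $qT(N)\le\PP(\Y>N)\le JT(N)$. For $N\ge1$, $b_k=N$ if and only if $1/T(N-1)<k\le1/T(N)$.

Let $0<\epsilon<1$. The ratios $T(\lfloor(1+\epsilon)N\rfloor)/T(N)$ and $T(N-1)/T(\lfloor(1-\epsilon)N\rfloor)$ decay at least geometrically. Grouping the indices $k$ by the value of $b_k$ gives
\[
\sum_k\PP(\Y_k>(1+\epsilon)b_k)\le J\sum_N\frac{T(\lfloor(1+\epsilon)N\rfloor)}{T(N)}<\infty .
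\]
With $k_N=\lfloor1/T(N-1)\rfloor+1$ we also have
\[
\sum_{N\ge1}\PP(\Y^{(k_N)}\le(1-\epsilon)N)\le\sum_{N\ge1}\exp\left(-q\,\frac{T(\lfloor(1-\epsilon)N\rfloor)}{T(N-1)}\right)<\infty .
\]
Since $b_k$ increases to infinity, and $b_k=N$ implies $k\ge k_N$, the Borel-Cantelli lemma gives $\Y^{(k)}/b_k\to1$.

Now let $z>0$. Then $\log T(N)\sim N\log z$, which gives the growth of $b_k$. For fixed $i$ the limit points of $kT(b_k+i)$ lie in $[z^{i+1},z^i]$. Hence those of $\PP(\Y^{(k)}\le b_k+i)=(1-\PP(\Y>b_k+i))^k$ obey the bounds in \eqref{eq:G}. These bounds imply tightness. They lie strictly between $0$ and $1$, which excludes degenerate limits.
\end{pf}

\section{Examples}\label{sec:4}
\subsection{Queues in series with feedback}
Let customers enter at station $1$, leave only from station $J$, and move forward one station at a time, with arbitrary feedback to earlier stations. Then $q_j=1$ for all $j$, and $R_{ij}=1$ for $i\le j$. Without feedback the remaining entries of $R$ vanish. For monotone networks, Theorems \ref{Thm:Ray} and \ref{Thm:main} give
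\[
T(N)\le\PP(\Y>N)\le\PP(\Y_{\rm series}>N),\qquad N\ge0,
\]
where $\Y_{\rm series}$ belongs to the line with the same loads and no feedback. So for these networks Norton's formula never overestimates the overflow probability. By Theorem \ref{Thm:sharp}, no routing with $\min_jq_j<1$ has this property at all loads.

Suppose that the only feedback is from station $J$ to station $1$, with probability $p\in(0,1)$. Then $R_{ij}=p$ for $i>j$, so at fixed loads $\Y$ decreases stochastically in $p$. By the Cauchy-Schwarz inequality on each level, $\B(I,I)\ge p\sum_{\m}|I(\m)|^2/w(\m)\ge p/T(N)$. Thus $\PP(\Y>N)\le T(N)/p$, and the lower bound is attained in the limit $p\uparrow1$, uniformly in $N$.

Symmetrising the line without feedback turns the routing into a simple random walk on a ring, for which $q_j=\frac12(\frac1j+\frac1{J+1-j})$. By Theorem \ref{Thm:sharp}, the tail for the symmetrised network can be as small as about $2T(N)/J$. This is the loss mentioned in the introduction.

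\subsection{Networks with many stations}
In a large network all $q_j$ may be small, and Theorem \ref{Thm:energy} can then do better than Theorem \ref{Thm:main}. Let $\sigma$ be the time that a lone customer spends in the network. With $x_j=\lambda_j/\mu_j(1)$, this phase-type variable has $\EE\sigma=|x|$ and $\EE\sigma^2=2x^{\top}Rx$.

Draw a random probability vector $U$, and build a path by adding customers independently with distribution $U$. Suppose that this path has the marginals of Lemma \ref{Lem:path}. Its flow is then $\theta(\m)=\EE[U\mid\Z(n)=\m]\,w(\m)/W(n)$ for $|\m|=n$. The map $v\mapsto v^{\top}Rv$ is convex, so Jensen's inequality gives $\B(\theta,\theta)\le\EE[U^{\top}RU]/T(N)$.

For infinite-server queues the required marginals are multinomial, and we take $U=x/|x|$. For single-server queues with equal loads they are uniform, and we take $U$ uniform on the simplex. This is the P\'olya urn flow of \citet{LP}, and $\EE[U_iU_j]\le2/J^2$. Theorem \ref{Thm:energy} yields
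\[
\PP(\Y>N)\ge\frac{(\EE\sigma)^2}{2\,\EE\sigma^2}\,T(N)\qquad\mbox{and}\qquad
\PP(\Y>N)\ge\frac{(\EE\sigma)^2}{4\,\EE\sigma^2}\,T(N),
\]
respectively, for any routing and any number of stations.

\subsection{Networks with nearly constant service rates}
We now drop monotonicity. The construction divides the binary digits of an integer among the stations, as in the additive bases of \citet{Moser} and \citet{deBruijn}. A substitution then smooths the weights without changing their convolution.

\begin{Theorem}\label{Thm:ex}
Let $J\ge2$, $d\in\{1,\dots,J\}$ and $0<\epsilon<1$. There are a constant $c>0$ and numbers
\[
(1-\epsilon)\,d/J\le u_j(n)\le1+\epsilon,\qquad j=1,\dots,J,\quad n\ge1,
\]
with the following property. For every routing matrix and every $0<\rho\le{\rm e}^c$, the network with loads $\rho_j(n)=\rho\,u_j(n)$ satisfies
\[
W(n)=\binom{n+d-1}{n}\rho^n\quad\mbox{for all }n,\qquad \PP(\Y>N)=O({\rm e}^{-cN}).
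\]
\end{Theorem}
\begin{pf}
\emph{The weights.} Let $M_{jk}=2^{Jk+j-1}$ and
\[
H_j(x)=\prod_{k\ge0}(1+x^{M_{jk}})^d=\sum_{l\ge0}s_j(l)x^l .
\]
Uniqueness of binary expansions gives $\prod_jH_j(x)=(1-x)^{-d}$. Hence the $s_j(l)$ are integers with $0\le s_j(l)\le(l+1)^J$. They are positive for $l=0$ and $l=M_{jk}$. If $l<M_{jk}$ and $s_j(l)>0$, then $l\le d\sum_{i<k}M_{ji}\le JM_{jk}/(2^J-1)$. As $J\ge2$, this shows that
\begin{equation}
s_j(l)=0\quad\mbox{for }\tfrac23M_{jk}<l<M_{jk}. \label{eq:gap}
\end{equation}

Let $\alpha=d/J$, $0<\delta\le1/4$, and $\varphi(x)=\delta/(1-(1-\delta)x)$. Put $F_j(x)=\varphi(x)^\alpha H_j(\varphi(x))$ for $|x|<1$. Let $a_j(n)$ be the coefficient of $x^n$ in $F_j(x)/F_j(0)$. Thus
\[
a_j(n)=\frac1{F_j(0)}\sum_{l\ge0}s_j(l)g(l,n),\qquad
g(l,n)=\frac{\Gamma(n+l+\alpha)}{n!\,\Gamma(l+\alpha)}\,\delta^{l+\alpha}(1-\delta)^n,
\]
where $g(l,n)$ is the coefficient of $x^n$ in $\varphi(x)^{l+\alpha}$. Set $u_j(n)=a_j(n)/a_j(n-1)$, so that $w_j(n)=\rho^na_j(n)$. We have
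\[
\prod_jF_j(x)=\left(\frac{\varphi(x)}{1-\varphi(x)}\right)^d=\left(\frac\delta{1-\delta}\right)^d(1-x)^{-d}.
\]
This proves the formula for $W$, and shows that $a_j(n)\le(n+1)^J$.

\emph{The bounds on $u_j$.} Let $\bar l_j(n)$ be the mean of $l$ under the distribution proportional to $s_j(l)g(l,n)$. From the form of $g$,
\[
u_j(n+1)=(1-\delta)\,\frac{n+\alpha+\bar l_j(n)}{n+1},\qquad
\frac{g(l+1,n)}{g(l,n)}=\delta\left(1+\frac n{l+\alpha}\right).
\]
The lower bound on $u_j$ holds as soon as $\delta\le\epsilon$. For the upper bound it suffices that $\bar l_j(n)\le\epsilon(n+1)$ for all $n\ge0$.

Let $l_0$ be the smallest $M_{jk}$ that is at least $4\delta n$, so that $l_0\le2^J(4\delta n+1)$. For $l\ge l_0$ the ratio $g(l+1,n)/g(l,n)$ is at most $1/2$. Since $s_j(l_0)\ge1$, a value $l>2l_0$ has probability at most $(l+1)^J2^{-l/2}$. Hence
\[
\bar l_j(n)\le2l_0+\sum_{l\ge1}l(l+1)^J2^{-l/2}\le K(\delta n+1),
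\]
with $K$ depending only on $J$. This is at most $\epsilon(n+1)$ if $\delta\le\epsilon/(2K)$ and $n\ge2K/\epsilon$. For each of the finitely many smaller $n$, comparison with $l=0$ gives
\[
\bar l_j(n)\le\sum_{l\ge1}l(l+1)^J\,[\delta(1+n/\alpha)]^l,
\]
which tends to $0$ with $\delta$. Fix $\delta$ so small that all these requirements are met.

\emph{The barriers.} Let $\nu=\varphi'(1)>0$. As $\log\varphi({\rm e}^t)=\nu t+O(t^2)$, there is a $t>0$ with $(1-\delta){\rm e}^t<1$ and
\begin{equation}
\tfrac23\log\varphi({\rm e}^t)<\tfrac56\nu t<-\log\varphi({\rm e}^{-t}). \label{eq:t}
\end{equation}
Call the integers $\lfloor\frac56\nu M_{jk}\rfloor$, $k\ge0$, the barriers of station $j$. Let $n$ be the barrier that corresponds to $M=M_{jk}$. The Chernoff bound gives
\[
g(l,n)\le\varphi({\rm e}^t)^{2M/3+1}{\rm e}^{-tn}\quad(l\le\tfrac23M),\qquad
g(l,n)\le\varphi({\rm e}^{-t})^l{\rm e}^{tn}\quad(l\ge M).
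\]
By \eqref{eq:gap} no other $l$ contributes to $a_j(n)$. Sum over $l$, using \eqref{eq:t} and $s_j(l)\le(l+1)^J$. We obtain a $\gamma>0$ such that $a_j(n)=O({\rm e}^{-\gamma n})$ along the barriers of station $j$, for every $j$.

\emph{The cycle maximum.} The ratio of consecutive barriers tends to $2^J$. So for large $N$ each station $j$ has a barrier $n_j$ with $N/(2^{J+1}J)\le n_j\le N/J$. If $\Y>N$, the network leaves the box $\{\m:m_i\le n_i\mbox{ for all }i\}$ during the cycle. It does so from a state of the box with $m_j=n_j$ for some $j$.

The mean time spent in $\m\ne\zero$ during a cycle is at most $w(\m)/\mu_0$. Indeed, for an irreducible chain, recurrent or not, an invariant measure normalised at a state dominates the mean occupation measure of an excursion from that state \citep[Theorem 1.7.6, applied to the jump chain]{Norris}. The transition rates are bounded. Therefore $\PP(\Y>N)$ is at most a constant times
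\[
\sum_jw_j(n_j)\prod_{i\ne j}\sum_{n\le n_i}w_i(n)\ \le\ \max\{1,\rho\}^N(N+1)^{J(J+1)}\sum_ja_j(n_j).
\]
Take $c=\gamma/(3\cdot2^{J+1}J)$. Then $a_j(n_j)=O({\rm e}^{-3cN})$, and the claim follows for $\rho\le{\rm e}^c$.
\end{pf}

For $d=J$ this network is an arbitrarily small perturbation of $J$ single-server queues with load $\rho$, and it has exactly the same Norton process. For $d=1$ Norton's process is exactly the $M/M/1$ queue. With $J=2$ and parallel routing, the network then consists of two independent birth-death queues, with rates bounded above and away from zero, whose total is geometric in equilibrium when $\rho<1$.

The constant $c$ does not depend on $\rho$. For ${\rm e}^{-c}<\rho<1$ the network is positive recurrent and $W(n+1)/W(n)\to\rho$, yet $\PP(\Y>N)/T(N)$ tends to zero exponentially fast. The Borel-Cantelli lemma gives
\[
\limsup_{k\to\infty}\frac{\Y^{(k)}}{\log k}\le\frac1c<\frac1{\log(1/\rho)}\quad\mbox{almost surely}.
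\]
Norton's process thus overstates the growth of the sample maxima, by a factor that is unbounded as $\rho\uparrow1$. For $1<\rho\le{\rm e}^c$ Norton's process is transient, while the network is recurrent.

\section{Concluding remarks}
For Jackson networks with nondecreasing service rates, Norton's process determines the tail of the cycle maximum up to constants that depend on the routing only, and the best constant in the lower bound is $\min_jq_j$. Theorem \ref{Thm:ex} shows that for two or more stations no positive constant serves all Jackson networks with load-dependent rates. The same is therefore true of the larger class of Kelly-Whittle networks.

Two questions remain open. We do not know the best constant in place of $4$ in Theorem \ref{Thm:energy}. We also do not know whether, for single-server queues with given loads, the series routing has the stochastically largest cycle maximum among all routings. Theorem \ref{Thm:Ray} gives this comparison whenever the stations can be numbered so that $q_{ij}\ge q_j$ for $i<j$.

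\end{document}
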